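\documentclass[12pt,a4paper]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof that the mixing advantage is less than 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent non-negative random variables
with finite means, and let $M_i$ be the expected maximum of $n$
independent copies of $X_i$. Hamza, Jagers, Sudbury and Tokarev
showed that the expected maximum of $X_1,\ldots,X_n$ is at least the
average of the $M_i$, and exceeds it by at most $(1-1/n)\max_iM_i$.
This note proves their sharp upper bound in a few lines, from a
symmetry argument and a threshold inequality. The proof shows that
the upper bound also holds when $X_1,\ldots,X_n$ are dependent.
\end{abstract}

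\maketitle

\section{Introduction}

Picture a file stored on $n$ disks, which survives until the last
disk fails. There are $n$ makes of disk, and each maker advertises
the same expected survival time $M$ for a file kept on $n$
independent disks of its own make. How long can the file be expected
to survive on one disk of each make?

Suppose that a single disk of any make outlasts the time $(1-1/n)M$
by at most $M/n$ on average. The file then outlasts that time by at
most $M$ on average, so its expected survival time is at most
$(2-1/n)M$. The point of this note is that the supposition is always
true, for an elementary reason.

The bound $(2-1/n)M$, and its extension to unequal advertised values
(Theorem \ref{main} below), are due to Hamza, Jagers, Sudbury and
Tokarev \cite{HJST}. In their terminology, $n$ independent lifetimes
form an $n$-assembly, which is similar if the lifetimes share one
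distribution, and whose performance is its expected maximum. Their
proof of the upper bound deforms a given assembly towards an extremal
one. It passes to finitely supported distributions, merges atoms by
means of two comparison results, makes four further reductions among
two-point distributions, and ends with a recursion. The proof given
here needs none of these steps and treats all distributions at once.
Their proof of the lower bound is already a single application of the
inequality of arithmetic and geometric means, and is kept as it is.

Among later papers, \cite{TB} studies the best composition of an
assembly, and \cite{HS} gives a sharp upper bound for variables
confined to a bounded interval. (I know \cite{HS} only from its
abstract, and make no comparison with its method.) The performance of
a similar assembly also appears as a ``test score'' in work on team
selection \cite{KR,SVY}, which obtains constant-factor guarantees for
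a wider class of objectives. I am not aware of an earlier proof of
Theorem \ref{main} that is simpler than the one in \cite{HJST}.

The ingredients used below are classical. Bounding a maximum by a
threshold plus the sum of the excesses over it is the device of Lai
and Robbins \cite{LR}, familiar also from Samuel-Cahn's proof of the
prophet inequality \cite{SC}. As I recall them, the arguments of
\cite{KR,SVY} likewise work with a threshold, though with larger
constants. The fact that a similar $n$-assembly loses at most a
fraction $1/n$ of its performance when one member is removed is
standard: it follows from the recurrence for means of order
statistics \cite{DN}, or from concavity \cite[Theorem 3]{TB}. What
this note contributes is Proposition \ref{compare}, which uses that
fact to identify a threshold giving exactly the sharp bound. No proof
below relies on a cited result.

\subsection*{Notations and Assumptions}
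Every random variable is non-negative and integrable. We write
$x\vee y=\max(x,y)$ and $x^+=x\vee0$, and an empty maximum is $0$. As
in \cite{HJST}, $X^1,\ldots,X^n$ are independent copies of $X$ and
$X^{(n)}$ is their maximum. Given $X_1,\ldots,X_n$, put
$$X_{(n)}=\max_iX_i,\qquad M_i=\E[X_i^{(n)}],\qquad
M_{(n)}=\max_iM_i,\qquad \bar M=\frac1n\sum_{i=1}^nM_i.$$
Each $M_i$ is finite, being at most $n\E[X_i]$, and depends only on
the distribution of $X_i$. The variables $X_1,\ldots,X_n$ are assumed
independent only where this is stated.

\section{The Mixing Factor Bounds}

\subsection{The Main Results}
The following is \cite[Theorem 1]{HJST}, except for its last
sentence, which comes with the present proof.

\begin{theorem}\label{main}
For independent, non-negative, integrable $X_1,\ldots,X_n$,
\begin{equation}\label{bounds}
\bar M\leq\E[X_{(n)}]\leq\bar M+\frac{n-1}{n}M_{(n)}.
\end{equation}
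When every $M_i$ equals $M$, this reads
$M\leq\E[X_{(n)}]\leq(2-1/n)M$. The upper bounds remain true if
$X_1,\ldots,X_n$ are not independent.
\end{theorem}

For $M_{(n)}>0$, the ratio $\theta_n=\E[X_{(n)}]/M_{(n)}$ is called
the mixing factor. Since $\bar M\leq M_{(n)}$, the theorem has the
following consequence.

\begin{corollary}
If $M_{(n)}>0$, then $\theta_n\leq2-1/n$ under any dependence among
$X_1,\ldots,X_n$. If moreover they are independent and the $M_i$ are
equal, then $\theta_n\geq1$.
\end{corollary}

\subsection{Two Toy Examples}
These examples mark the limits of the theorem and are not used in its
proof. In both, $n\geq2$.

\begin{enumerate}

\item The lower bound can fail without independence. Let
$X_1=\cdots=X_n$ be one and the same variable, equal to $0$ or $1$
with probability $1/2$ each. Then
$\E[X_{(n)}]=1/2<1-2^{-n}=\bar M$.

\item The upper bound is sharp among independent variables, for any
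prescribed values $0\leq M_1\leq\cdots\leq M_n$. The construction is
that of \cite[Section 2.2]{HJST}, with one limit in place of $n-1$
successive ones. Let $B_1,\ldots,B_{n-1}$ be independent Bernoulli
variables with mean $p\in(0,1)$, and set
$$X_n=M_n,\qquad X_i=\frac{M_iB_i}{1-(1-p)^n}\quad(i<n).$$
Then $\E[X_i^{(n)}]=M_i$ for every $i$. Counting only the outcomes in
which at most one $B_i$ equals $1$ gives
$$\E[X_{(n)}]\geq(1-p)^{n-1}M_n+
\frac{p(1-p)^{n-2}}{1-(1-p)^n}\sum_{i<n}M_i.$$
As $p\downarrow0$, the right-hand side tends to
$M_n+\frac1n\sum_{i<n}M_i$, which is the upper bound in
\eqref{bounds}.

\end{enumerate}

\subsection{The Proofs}
We begin with the lower bound, following \cite{HJST}.

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $F_i$ be the distribution function of $X_i$. By independence and
the inequality of arithmetic and geometric means,
\[
\E[X_{(n)}]=\int_0^\infty\Big(1-\prod_{i=1}^nF_i(s)\Big)ds
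\geq\frac1n\sum_{i=1}^n\int_0^\infty\big(1-F_i(s)^n\big)ds=\bar M.
\qedhere
\]
\end{proof}

The upper bound uses one fact about a single distribution,
Proposition \ref{compare}, which is proved directly afterwards.

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Put $t_i=(1-1/n)M_i$. Since $X_i\leq t_i+(X_i-t_i)^+$ for each $i$,
whatever the joint distribution we have
\begin{equation}\label{threshold}
X_{(n)}\leq\frac{n-1}{n}M_{(n)}+\sum_{i=1}^n(X_i-t_i)^+.
\end{equation}
By Proposition \ref{compare},
$$\E[(X_i-t_i)^+]=\E[X_i\vee t_i]-t_i\leq M_i-t_i=\frac{M_i}{n}.$$
Taking expectations in \eqref{threshold} finishes the proof.
\end{proof}

\section{A Comparison Result}

It remains to show that a similar $n$-assembly with performance $M$
does not improve when $n-1$ of its members are exchanged for the
constant $(1-1/n)M$.

\begin{proposition}\label{compare}
Let $X$ be non-negative and integrable, $M=\E[X^{(n)}]$ and
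$t=(1-1/n)M$. Then $\E[X\vee t]\leq M$.
\end{proposition}

\begin{proof}
Let $W_j=\max_{k\neq j}X^k$ be the maximum with the $j$th copy left
out. At least $n-1$ of the non-negative numbers $W_1,\ldots,W_n$
equal $X^{(n)}$, so
$$W_1+\cdots+W_n\geq(n-1)X^{(n)}.$$
The $W_j$ are identically distributed, and hence $\E[W_1]\geq t$.
Thus, for each fixed $x\geq0$, the number $\E[x\vee W_1]$ is at least
$x$ and at least $t$. Integrating over $x$ with respect to the
distribution of $X^1$, which is independent of $W_1$, gives
\[
\E[X\vee t]\leq\E[X^1\vee W_1]=M.\qedhere
\]
\end{proof}

\end{document}
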